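# ORDER-OPTIMAL MODEL MANAGEMENT FOR MANY-QUERY MULTIFIDELITY MONTE CARLO ESTIMATION UNDER VARIANCE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of estimating the expected output of a high-fidelity model at $n$ design points, each to its own mean squared error, when surrogate models are available. The prior knowledge consists of arbitrary positive bounds on the variances of the corrections between consecutive models, and of their increments between design points. From these bounds we define a number $V$, the largest expected squared maximum of a cost-weighted random vector that obeys them. Every algorithm, even an adaptive, nonlinear, and biased one, has worst-case expected cost at least $V$. A linear unbiased estimator obtained from a semidefinite program costs at most $6V$ plus $O(n)$ evaluations of each model. This determines the minimax cost up to an absolute constant whenever the surrogates together cost no more than the high-fidelity model. If the design points are requested one at a time, independently of the samples, an explicit randomized rule loses a further factor $O(\log n)$. We prove that this factor cannot be avoided in general.

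**Key words.** multifidelity, information reuse, parametric integration, minimax complexity, online algorithms

**AMS subject classifications.** 65C05, 65Y20, 68W27

## 1. Introduction

The multifidelity Monte Carlo (MFMC) method of Peherstorfer, Willcox, and Gunzburger [17] estimates one expectation of an expensive model with the help of cheaper surrogates, and gives the best sample sizes for its estimator in closed form. It grew out of design under uncertainty [15], where the same statistic is wanted at many design points. There, the model at a nearby design point is a second kind of surrogate; Ng and Willcox [15] call its use information reuse. Each target is then a control variate for the others, and one must decide which points share random inputs, at which fidelity, and how often. Repeating MFMC at $n$ points multiplies its cost by $n$. We ask how much of this factor is necessary.

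Let $w_1\ge\dots\ge w_k$ be the costs of the models, $W$ their sum, and $\varepsilon_i$ the tolerance at point $i$. Suppose we have variance bounds for the corrections between consecutive models and for their increments between design points. No dimension, rate, or hierarchy is assumed for the points. Replace the $b$th correction by a random vector $X_b$ whose second moments obey the same bounds, and set

$$V=\sup\ \mathbb E\max_{1\le i\le n}\frac1{\varepsilon_i^2}\Big(\sum_{b=1}^k\sqrt{w_b}\,X_b(i)\Big)^2 .$$

We prove that the least worst-case cost $p^*$ over all algorithms satisfies

$$\max\{V,\,nw_1\}\le p^*\le 6V+CnW$$

with an absolute constant $C$. For $n=1$, $V$ has the form of the MFMC cost. For general $n$, maximal inequalities in mean square translate into estimators, and examples of their sharpness translate into lower bounds for all algorithms.

Our second result concerns requests that must be answered as they arrive and do not depend on the samples. We give a rule with expected cost $O(V\log(2n)+nW)$. For some sequences of points and tolerances the logarithm is unavoidable, even if the whole design space is known and accessible from the start.

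Several lines of earlier work are close. Multilevel best linear unbiased estimators [19, 4] optimize over groups of models with known covariance, and minimax optimality for known covariance is shown in [3]. With all groups allowed, these formulations would have $2^{nk}-1$ variables here. The complexity of parametric integration is known for smoothness classes on cubes, up to logarithms in some cases [10, 5]; those classes and their error criterion differ from ours. Dynamic trace estimation [7, 22] treats slowly changing sequences of matrices. Least squares on a network of differences, and the optimization of its effective resistances, appear in [8, 23].

We also borrow several tools. Our duality step is Pietsch's domination theorem [18], whose counterpart for processes with bounded increments is in Talagrand [20]. The online rule combines a majorizing-measure integral [20, 2] with random ranks as in [21]. The online lower bound adapts the graphs of Imase and Waxman [11]. Our contributions are the lower bound $p^*\ge V$, the resulting characterization of the cost, and the matching online bounds.

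Section 2 states the problem. Section 3 treats design points known in advance, and section 4 treats sequential requests. Section 5 concludes, and Appendix A contains three auxiliary lemmas.

## 2. Problem setup

Section 2.1 specifies the models and what is known about them. Section 2.2 defines the minimax cost. Throughout, $C$ is an absolute constant that may change between occurrences.

### 2.1. Models

Let $Z$ be the random input. For $b=1,\dots,k$, the output of model $b$ at design point $i\in\{1,\dots,n\}$ and input $z$ is $f^{(b)}(i,z)\in\mathbb R$. One evaluation costs $w_b$, with $w_1\ge\dots\ge w_k>0$ and $W=\sum_bw_b$. Model 1 is the high-fidelity model. Put $f^{(k+1)}=0$ and $w_{k+1}=0$, and define the corrections

$$g_b(i,z)=f^{(b)}(i,z)-f^{(b+1)}(i,z),\qquad g_b(z)=(g_b(i,z))_{i=1}^n .$$

Fixed control variate coefficients can be absorbed into the surrogates.

For each $b$ we are given a finite set $\mathcal A_b$ of *stencils*. These vectors span $\mathbb R^n$, and each has at most $\kappa$ nonzero entries. The class $\mathcal F$ consists of all square-integrable families of models with

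$$\operatorname{Var}[a^Tg_b(Z)]\le1,\qquad a\in\mathcal A_b,\quad b=1,\dots,k. \tag{2.1}$$

Nothing is assumed about the means or about the dependence on $z$.

The main case is that of *metric bounds*. Add a point $0$ with $g_b(0,\cdot)=0$, and let $d_b$ be metrics on $\{0,\dots,n\}$ such that

$$\operatorname{Var}[g_b(i,Z)-g_b(j,Z)]\le d_b(i,j)^2 . \tag{2.2}$$

The stencils are $(e_i-e_j)/d_b(i,j)$ with $e_0=0$, so we may take $\kappa=2$. Positive bounds on any connected set of pairs reduce to this case by taking shortest paths. Wider stencils express higher smoothness in the design variable.

Our upper bounds hold for every law of $Z$. For lower bounds, $Z$ is uniform on $[0,1)$. They extend to every atomless law by composition with a map that makes $Z$ uniform.

### 2.2. Problem formulation

The targets are $s_i=\mathbb E[f^{(1)}(i,Z)]$, with tolerances $\varepsilon_i>0$. An *algorithm* repeatedly chooses $(b,i,z)$, pays $w_b$, and observes $f^{(b)}(i,z)$. Its choices, its stopping time, and its outputs $\hat s_i$ are arbitrary measurable functions of earlier observations and a random seed. In particular, it need not draw inputs from the law of $Z$.

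An algorithm is *accurate* if $\mathbb E(\hat s_i-s_i)^2\le\varepsilon_i^2$ for all $i$ and all families in $\mathcal F$. The *minimax cost* $p^*$ is the infimum, over accurate algorithms, of the supremum over $\mathcal F$ of the expected cost.

## 3. Many-query multifidelity Monte Carlo

Section 3.1 defines the estimator. Section 3.2 optimizes it and compares it with all algorithms. Sections 3.3 and 3.4 interpret the result.

### 3.1. Many-query estimator

An *allocation* is a collection of numbers $m_{b,a}\ge0$ for which the matrices

$$J_b=\sum_{a\in\mathcal A_b}m_{b,a}\,aa^T$$

are invertible. Write $R_b(i)=(J_b^{-1})_{ii}$. For metric bounds, $R_b(i)$ is the effective resistance between $i$ and $0$ when a pair $\{j,j'\}$ with $m$ samples has resistance $d_b(j,j')^2/m$.

Given an integer allocation, draw independent copies $Z_{b,a,l}$ of $Z$ and set

$$\hat s=\sum_{b=1}^kJ_b^{-1}\sum_{a\in\mathcal A_b}\sum_{l=1}^{m_{b,a}}a\,a^Tg_b(Z_{b,a,l}). \tag{3.1}$$

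This is the multilevel telescoping sum [9], with each correction estimated by least squares.

**Lemma 3.1.** *The estimator (3.1) is unbiased. On $\mathcal F$ it satisfies $\operatorname{Var}[\hat s_i]\le\sum_bR_b(i)$. Its cost is at most $2\kappa\sum_{b,a}w_bm_{b,a}$.*

*Proof.* The $b$th term has mean $\mathbb E g_b(Z)$. By (2.1), its covariance is at most $J_b^{-1}J_bJ_b^{-1}=J_b^{-1}$. The terms are independent. One sample needs models $b$ and $b+1$ at no more than $\kappa$ points. ∎

### 3.2. Optimal number of model evaluations

Consider the real-valued allocation problem

$$\min_{m\ge0}\ \sum_{b,a}w_bm_{b,a}\quad\text{subject to}\quad\sum_bR_b(i)\le\varepsilon_i^2,\quad i=1,\dots,n. \tag{3.2}$$

Let $c_i=(e_i,\dots,e_i)\in\mathbb R^{kn}$. The constraints, including invertibility, are equivalent to

$$\operatorname{diag}(J_1,\dots,J_k)\succeq\varepsilon_i^{-2}c_ic_i^T,\qquad i=1,\dots,n. \tag{3.3}$$

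Thus (3.2) is a semidefinite program of size polynomial in $n$, $k$, and the number of stencils.

For $x=(x_1,\dots,x_k)\in(\mathbb R^n)^k$, define

$$Q(x)=\max_i\varepsilon_i^{-2}\Big(\sum_b\sqrt{w_b}\,x_b(i)\Big)^2$$

and

$$V=\sup\big\{\mathbb E\,Q(X):\ \mathbb E(a^TX_b)^2\le1\ \text{ for all } b \text{ and } a\in\mathcal A_b\big\}. \tag{3.4}$$

Here $X$ ranges over random vectors with finitely many values, and its blocks may be dependent. Since the stencils span $\mathbb R^n$, we have $0<V<\infty$.

**Lemma 3.2.** *The minimum in (3.2) is attained and equals $V$.*

*Proof.* We use the separation argument behind Pietsch's theorem. Testing (3.3) on the vector $(\sqrt{w_b}x_b)_b$ shows that $m$ is feasible exactly when

$$Q(x)\le\sum_{b,a}w_bm_{b,a}(a^Tx_b)^2\quad\text{for all }x. \tag{3.5}$$

Taking expectations shows that every feasible value is at least $V$.

Conversely, homogeneity gives $\mathbb EQ(X)\le V\max_{b,a}\mathbb E(a^TX_b)^2$ for every $X$. The vectors

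$$\big(V\,\mathbb E(a^TX_b)^2-\mathbb EQ(X)\big)_{b,a}$$

therefore avoid the open negative orthant. They form a convex set, because laws can be mixed. Hence some probability vector $\lambda$ has nonnegative inner product with all of them. For deterministic $X$, this is (3.5) with $m_{b,a}=V\lambda_{b,a}/w_b$, an allocation of value $V$. ∎

The next lemma shows that the same number limits every algorithm. As usual for randomized lower bounds [16], we average over a random family. The family is built so that each evaluation adds at most its own cost to the trace of an information matrix.

**Lemma 3.3.** *Every accurate algorithm has worst-case expected cost at least $V$.*

*Proof.* Let that cost be $p<\infty$. Take $X$ on a finite probability space $\Omega$ with $\mathbb E(a^TX_b)^2<1$ for all $b,a$. It suffices to prove $\mathbb EQ(X)\le p$. Define vectors in $\mathbb R^\Omega$ by

$$x_{b,i}(\omega)=\sqrt{\mathbb P(\omega)}\,X_b(i)(\omega),\qquad y_i=\sum_b\sqrt{w_b}\,x_{b,i}.$$

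Then $\mathbb EQ(X)=\sum_\omega\max_iy_i(\omega)^2/\varepsilon_i^2$.

*Step 1: a random family.* Fix $\tau>0$, and let $\vartheta\sim\mathcal N(0,\tau^2I)$ in $\mathbb R^\Omega$. Put $u_c=\sqrt{w_c-w_{c+1}}$, so that $\sum_{c\ge b}u_c^2=w_b$. Divide $[0,1)$ into $N$ equal cells. Given $\vartheta$, draw independent vectors $G_{l,c}\sim\mathcal N(u_c\vartheta,I)$ for $l\le N$ and $c\le k$. For $z$ in cell $l$, set

$$g_b(i,z)=w_b^{-1/2}\Big\langle x_{b,i},\sum_{c\ge b}u_cG_{l,c}\Big\rangle,\qquad f^{(b)}=\sum_{c\ge b}g_c .$$

Given $\vartheta$, the sum inside the inner product has law $\mathcal N(w_b\vartheta,w_bI)$. The $N$ cell values of $a^Tg_b$ are thus conditionally independent and identically distributed, with variance $\mathbb E(a^TX_b)^2<1$. By the law of large numbers, the event $E_N$ that the family lies in $\mathcal F$ has probability tending to one. Moreover, with $t_i=\langle y_i,\vartheta\rangle$, we have $\mathbb E(s_i-t_i)^2=O(1/N)$.

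*Step 2: truncation.* Stop the algorithm and return zeros if it asks for more than $M$ evaluations. Clip its outputs to $[-B,B]$, and call the results $\tilde s_i$. On $E_N$, if the run is not stopped,

$$|\tilde s_i-t_i|\le|\hat s_i-s_i|+|s_i-t_i|+(|t_i|-B)_+ .$$

The remaining event has probability at most $\mathbb P(E_N^c)+p/(Mw_k)$, and the error there is at most $B+|t_i|$. The expected cost is at most $p+Mw_1\mathbb P(E_N^c)$. Given $\eta>0$, we can therefore choose $B$, then $M$, then $N$, so that

$$\mathbb E(\tilde s_i-t_i)^2\le(1+\eta)\varepsilon_i^2\ \text{ for all } i,\qquad\mathbb E[\text{cost}]\le p+\eta. \tag{3.6}$$

*Step 3: information.* An evaluation of model $b$ in cell $l$ is a linear functional of $G_l=(G_{l,c})_c$ supported on the blocks $c\ge b$. Let $\Pi_l$ be the orthogonal projector onto the span of the functionals evaluated in that cell. Define

$$U\vartheta=(u_c\vartheta)_c,\qquad \mathcal I=\sum_lU^T\Pi_lU .$$

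Given the seed, each functional is determined by earlier observations. Successive Gaussian conditioning therefore gives the same posterior as if the functionals had been fixed. In particular, the posterior covariance of $\vartheta$ is $(\tau^{-2}I+\mathcal I)^{-1}$.

To bound the trace, order the functionals of a cell by decreasing model index and apply Gram–Schmidt. A unit vector $q$ produced by an evaluation of model $b$ is still supported on the blocks $c\ge b$. Hence

$$\|U^Tq\|^2=\Big\|\sum_{c\ge b}u_cq_c\Big\|^2\le\sum_{c\ge b}u_c^2=w_b .$$

Summing shows that $\operatorname{tr}\mathcal I$ is at most the cost of the run.

*Step 4: conclusion.* For every $i$ and $\omega$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E(\tilde s_i-t_i)^2\ge\mathbb E\big[y_i^T(\tau^{-2}I+\mathcal I)^{-1}y_i\big]\ge\frac{y_i(\omega)^2}{\tau^{-2}+\mathbb E\,\mathcal I_{\omega\omega}} .$$

Use (3.6), maximize over $i$ for each $\omega$, and sum over $\omega$. This yields

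$$\mathbb EQ(X)\le(1+\eta)\big(|\Omega|\tau^{-2}+p+\eta\big).$$

Let $\eta\to0$ and $\tau\to\infty$. ∎

**Theorem 3.4.** *For the class (2.1) with stencils of width at most $\kappa$, and for all costs and tolerances,*

$$\max\{V,\,nw_1\}\le p^*\le3\kappa V+C\kappa\,nW .$$

*The upper bound is achieved by an estimator of the form (3.1). In particular, for metric bounds with $W\le2w_1$, the minimax cost is within an absolute constant factor of $V+nw_1$.*

*Proof.* Lemma 3.3 gives $p^*\ge V$. Adding any constant to $f^{(1)}(i,\cdot)$ preserves membership in $\mathcal F$. An accurate algorithm must therefore evaluate model 1 at every point almost surely, so $p^*\ge nw_1$.

For the upper bound we use the following theorem from [6], which extends [1]. Given positive semidefinite matrices $B_a$ of order $n'$, there are weights $y_a\ge0$, at most $Cn'$ of them nonzero, with

$$\sum_aB_a\preceq\sum_ay_aB_a\preceq\tfrac32\sum_aB_a .$$

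Let $m$ solve (3.2). For each $b$, apply the theorem to $B_a=m_{b,a}\operatorname{diag}(aa^T,1)$, and replace $m_{b,a}$ by $\lceil y_am_{b,a}\rceil$. The matrix $J_b$ does not decrease. The number of samples of correction $b$ is at most $\frac32\sum_am_{b,a}+Cn$. Lemmas 3.1 and 3.2 finish the proof. ∎

### 3.3. Discussion

For metric bounds, the theorem shows that it suffices to use each random input at two design points and two consecutive fidelities. If $W\le2w_1$, larger groups, adaptivity, nonlinear estimators, and chosen inputs improve the worst case by at most a constant factor.

To separate the roles of fidelity and geometry, define

$$\Gamma(d)=\sup\big\{\mathbb E\max_iX(i)^2:\ X(0)=0,\ \mathbb E(X(i)-X(j))^2\le d(i,j)^2\big\}.$$

**Corollary 3.5.** *For metric bounds and a common tolerance $\varepsilon$,*

$$\sum_bw_b\Gamma(d_b)\le\varepsilon^2V\le\Big(\sum_b\sqrt{w_b\Gamma(d_b)}\Big)^2 .$$

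*If $d_b=\delta_bd$ for one metric $d$, then*

$$V=\frac{\Gamma(d)}{\varepsilon^2}\Big(\sum_b\sqrt{w_b}\,\delta_b\Big)^2. \tag{3.7}$$

*Proof.* The upper bound is Minkowski's inequality. For the lower bound, choose $b$ uniformly, let $X_b$ be $\sqrt k$ times a vector admissible for $d_b$, and set the other blocks to zero. For equality in (3.7), take $X_b=\delta_bX$ with $X$ admissible for $d$. ∎

Take $n=1$ and $d(1,0)=1$, and suppose the corrections are uncorrelated with standard deviations $\delta_b$. In the notation of [17], $\delta_b^2=\sigma_1^2(\rho_{1,b}^2-\rho_{1,b+1}^2)$, and (3.7) is the MFMC cost given by [17, (3.22)].

For general $n$ with all $d(i,0)=1$, we have $1\le\Gamma(d)\le n$. Apart from the term of order $nW$, the whole task then has the cost of about $\Gamma(d)$ single queries.

### 3.4. Illustrative examples

We write $\asymp$ for equality up to constant factors, which may depend on the dimension $D$ below.

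**Proposition 3.6.** *Let $d(i,0)=1$ for all $i$.*

1. *If $d(i,j)=\min\{\delta|i-j|,2\}$ with $0<\delta\le1$, then $\Gamma(d)\asymp1+n\delta$.*
2. *Let the design points be $\{1/N,\dots,1\}^D$, $N\ge2$, with the maximum-norm distance. Then $\Gamma(d)\asymp1$ for $D=1$, $\Gamma(d)\asymp\log n$ for $D=2$, and $\Gamma(d)\asymp n^{1-2/D}$ for $D\ge3$.*
3. *For this grid with $D=2$ and $k=w_1=\varepsilon=1$, every feasible allocation supported on a spanning tree has value at least $c\log^2n$, where $c>0$ is absolute.*

*Proof.* (1) The inequality

$$\max_iX(i)^2\le X(1)^2+\sum_{i<n}|X(i+1)-X(i)|\,|X(i+1)+X(i)|$$

gives $\Gamma\le1+2n\delta$. The lower bound follows from $\Gamma\ge1$ and Lemma A.1 with $r=1/2$.

(2) Allocate $P$ samples to one pair $\{0,i\}$ and $P/n$ to each pair of grid neighbors. The total is $O(P)$, and each grid edge has resistance $N^{D-2}/P$. With unit edges, all effective resistances in the grid are $O(N)$, $O(\log N)$, and $O(1)$ in the three cases [14, Chapter 2]. Lemma 3.2 gives the upper bounds.

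For $D\ge3$, the lower bound is Lemma A.1 with $r=1/(2N)$. For $D=2$, take a feasible allocation of total $P$, and let $\nu$ count the samples at each point. For $1/N\le r\le1$, the average over $i$ of $\nu(B(i,r))$ is at most $18Pr^2$. Lemma A.2 and Jensen's inequality give $P\ge(\log_2N)/72$.

(3) Let $d_e$ be the length of edge $e$, and $q_e$ the fraction of points whose path to $0$ uses it. Averaging the constraints gives $\sum_eq_ed_e^2/m_e\le1$. Hence the total $P$ satisfies $P\ge(\sum_ed_e\sqrt{q_e})^2$.

Fix a power of two $r\in[1/N,1]$. The edges with $q_e\ge r^2$ form a subtree rooted at $0$, of total length $\Lambda$. A walk around it covers its grid vertices by at most $2\Lambda/r$ balls of radius $r$. Thus a fraction at most $50\Lambda r$ of the grid lies within distance $r$ of those vertices. Either $\Lambda\ge1/(100r)$, or half of the points travel at least $r$ along the remaining edges. In both cases,

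$$\sum_ed_e\min\{q_e/r,\,r\}\ge1/100 .$$

Sum over $r$ and use $\sum_r\min\{q/r,r\}\le4\sqrt q$. ∎

Thus, on a two-dimensional Lipschitz response surface, attaching each point to a single parent loses a factor of order $\log n$ against a network with cycles.

Classical maximal inequalities give further examples. For $d(i,j)=\sqrt{|i-j|/n}$ on $\{0,\dots,n\}$, $n\ge2$, the Rademacher–Menshov inequality and Menshov's example of its sharpness [12] state that $\Gamma(d)\asymp\log^2n$. With one model of unit cost, Theorem 3.4 gives $p^*\asymp n+\varepsilon^{-2}\log^2n$.

## 4. Sequential requests

We now assume metric bounds. At time $i$, an *online* algorithm learns $\varepsilon_i$ and the distances $d_b(i,j)$ for $j<i$. It must report $\hat s_i$ before the next request. The sequence is fixed but unknown in sections 4.1 and 4.2. Section 4.3 allows it to depend on the reports.

### 4.1. Computational procedure

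Given weights $\mu_1,\dots,\mu_i>0$, put

$$M_{b,i}(r)=\sum_{1\le j\le i:\ d_b(i,j)<r}\mu_j,\qquad\Phi_i=\sum_b\sqrt{w_b}\int_0^{d_b(i,0)}\frac{dr}{\sqrt{M_{b,i}(r)}} .$$

As a function of $\mu_i$, $\Phi_i$ is continuous and decreases to zero.

Each point $j$ receives an integer rank $\ell_j$, and $\ell_0=\infty$. To *link* $j$ for correction $b$, choose as its parent a $d_b$-nearest point $j'$ of higher rank among those seen so far, including $0$. The *size* of the link is

$$m=4^{\ell_j}d_b(j,j')/\sqrt{w_b}.$$

The link stores the average of $g_b(j,Z)-g_b(j',Z)$ over $\lceil m\rceil$ fresh inputs.

> **Algorithm 1. Online model management.** On request $i$:
>
> 1. Let $\mu_i$ be the least number with $\mu_i\ge100W/\varepsilon_i^2$ and $100\Phi_i\le\varepsilon_i^2$.
> 2. Draw an exponential variable $\tau_i$ of rate $\mu_i$. Define $\ell_i$ by $16^{-\ell_i-1}<\tau_i\le16^{-\ell_i}$.
> 3. For each $b$, link $i$.
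> 4. For each $b$ and $1\le j<i$, link $j$ anew if its current link has size above one and a point of higher rank is now at less than half the distance of its parent.
> 5. Report the sum of the stored averages along the $k$ paths from $i$ to $0$.

**Lemma 4.1.** *The reports are unbiased, and $\mathbb E(\hat s_i-s_i)^2\le\varepsilon_i^2$ on $\mathcal F$.*

*Proof.* Given the ranks, the stored averages are independent and their means telescope to $s_i$. A link of length $e$ leaving a point of rank $\ell$ has variance at most $\sqrt{w_b}\,4^{-\ell}e$.

Fix $b$. Ranks increase strictly along the path from $i$. For $\ell\ge\ell_i$, let $e_\ell$ be the length of the link leaving its vertex of rank $\ell$, or zero if there is none. Let $\Delta_\ell$ be the distance from $i$ to the points seen so far that have rank above $\ell$. Step 4 and the triangle inequality give

$$e_\ell\le2\Delta_\ell+2\sum_{\ell_i\le\ell'<\ell}e_{\ell'}+\sqrt{w_b}\,4^{-\ell}.$$

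Multiply by $4^{-\ell}$ and sum. The middle term contributes two thirds of the left side, so

$$\sum_{\ell\ge\ell_i}4^{-\ell}e_\ell\le6\sum_{\ell\ge\ell_i}4^{-\ell}\Delta_\ell+\tfrac{16}5\sqrt{w_b}\,16^{-\ell_i}.$$

We have $\Delta_\ell\le d_b(i,0)$. For $0<r\le d_b(i,0)$,

$$\mathbb P(\ell_i\le\ell,\ \Delta_\ell\ge r)=\exp\big(-16^{-\ell-1}M_{b,i}(r)\big).$$

Furthermore, $\mathbb E16^{-\ell_i}\le16/\mu_i$, and for every $M>0$,

$$\sum_{\ell\in\mathbb Z}4^{-\ell}e^{-16^{-\ell-1}M}\le\frac43\int_0^\infty e^{-t^2M/16}\,dt\le\frac5{\sqrt M}.$$

Integrating over $r$ and summing over $b$ bounds the mean squared error by $30\Phi_i+52W/\mu_i\le\varepsilon_i^2$. ∎

**Lemma 4.2.** *The expected cost of $n$ requests is at most $128\sum_i\mu_i\Phi_i+4nW$.*

*Proof.* Fix $i$ and $b$, and let $m$ be the size of the first link of $i$. Successive sizes at least halve, and all but the last exceed one. These links use at most $4m+1$ samples in total, each costing at most $4w_b$.

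We have $4^{\ell_i}\le\tau_i^{-1/2}$. Given $\tau_i$, the first link has length at least $r\le d_b(i,0)$ with probability at most $\exp(-\tau_i(M_{b,i}(r)-\mu_i)/16)$. For $M\ge\mu_i$,

$$\mathbb E\big[\tau_i^{-1/2}e^{-\tau_i(M-\mu_i)/16}\big]=\frac{\sqrt\pi\,\mu_i}{\sqrt{\mu_i+(M-\mu_i)/16}}\le\frac{8\mu_i}{\sqrt M}.$$

Thus $\mathbb Em\le8\mu_iw_b^{-1/2}\int_0^{d_b(i,0)}M_{b,i}(r)^{-1/2}dr$. Sum over $i$ and $b$. ∎

**Theorem 4.3.** *For metric bounds and every fixed sequence of points and tolerances, Algorithm 1 is accurate. Its expected cost after $n$ requests is at most*

$$C\big(V\log(2n)+nW\big),$$

*where $V$ belongs to these requests. If $W\le2w_1$, this is at most $Cp^*\log(2n)$.*

*Proof.* Accuracy is Lemma 4.1. Let $I=\{i:100\Phi_i=\varepsilon_i^2\}$. For $i\notin I$, step 1 gives $\mu_i=100W/\varepsilon_i^2$, so $\mu_i\Phi_i\le W$.

Put $A=\sum_{i\in I}\mu_i\Phi_i$. Take a solution of (3.2), with $P_b=\sum_am_{b,a}$. Lemma A.3 for each $b$, followed by Cauchy–Schwarz, gives

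$$\begin{aligned}A&\le C\sqrt{\log(2n)}\sum_b\Big(w_bP_b\sum_{i\in I}\mu_iR_b(i)\Big)^{1/2}\\&\le C\Big(V\log(2n)\sum_{i\in I}\mu_i\varepsilon_i^2\Big)^{1/2}.\end{aligned}$$

The last sum equals $100A$. Hence $A\le CV\log(2n)$. Apply Lemma 4.2 and Theorem 3.4. ∎

### 4.2. Optimality

**Theorem 4.4.** *For infinitely many $n$, there is a finite metric design space, with one model of unit cost, that has the following property. Every accurate online algorithm has worst-case expected cost at least $p^*(\log_2n)/192$ on some sequence of $n$ points and tolerances. This holds even if the algorithm knows the space, knows that (2.2) holds throughout it, and may evaluate the model anywhere in it. The value $p^*$ refers to the requested points only.*

*Proof.* *The space and the requests.* Start with an edge of length one from $0$ to a vertex of stage 0. At each stage $j=1,\dots,L$, replace every edge by eight parallel paths, each with two edges of length $2^{-j}$. Their midpoints are the vertices of stage $j$. Let $d$ be the shortest-path metric of the final graph. Refinement preserves distances between old vertices.

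Declare the initial edge active, and request the vertex of stage 0. At stage $j$, independently for each active edge of the previous stage, select four of its eight paths uniformly. Activate their edges and request their midpoints. Stage $j\ge1$ has $8^j/2$ requests, so $n\le8^L$. Put $M=4\cdot8^L$, and use the squared tolerance $2^{j+1}/M$ at stage $j$.

*Cost when the requests are known.* Allocate four samples to each final active edge. This costs at most $2M$ and gives each such edge resistance $2^L/M$. Four parallel paths of two equal resistors have half the resistance of one resistor. The network replacing an active edge of stage $j$ therefore has resistance $2^j/M$.

Each requested vertex of stage $j$ is joined by such a network to an earlier vertex. Its resistance to $0$ is thus at most $\sum_{j'\le j}2^{j'}/M<2^{j+1}/M$. By Lemma 3.1, $p^*\le2M$.

*Evaluations needed for one report.* Fix the sequence and a request $x$ of stage $j\ge1$, with tolerance $\varepsilon$. Put $r=2^{-j}$ and $q=2\varepsilon^2/r^2=4\cdot8^j/M\le1$. Run the algorithm on the zero model. Let $N_x$ count its evaluations at distance less than $r$ from $x$ before it reports on $x$.

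Let $A$ be an independent uniformly positioned arc of length $q$ in the circle $[0,1)$. The models

$$f_\pm(y,z)=\pm q^{-1/2}\,(r-d(x,y))_+\,\mathbf 1_A(z)$$

satisfy (2.2), and their means at $x$ are $\pm r\sqrt q$. With probability at least $1-q\mathbb EN_x$, none of the counted inputs lies in $A$. Then both models produce the same report as the zero model, and their average squared error is at least $r^2q=2\varepsilon^2$. Accuracy forces $\mathbb EN_x\ge1/(2q)$. The sum over the requests of one stage is at least $M/16$.

*Overlap between stages.* The open ball of radius $2^{-j}$ about a vertex of stage $j$ lies inside the refinement of that vertex's two-edge path. So the balls of one stage are disjoint. An evaluation made at stage $j'\le j$ is counted at stage $j$ only if its location survives $j-j'$ further selections. Given the past, this has probability at most $2^{-(j-j')}$.

Each evaluation is therefore counted at most twice in expectation. Averaged over sequences, the cost on the zero model is at least $LM/32$. Some sequence thus has cost at least $Lp^*/64$, and $L\ge(\log_2n)/3$. ∎

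### 4.3. Requests that depend on the reports

An optimizer chooses points from earlier estimates, which Theorem 4.3 does not allow. In that setting we prove a weaker bound.

**Proposition 4.5.** *Suppose (2.2) holds on a design space with all $d_b(\cdot,0)\le\sigma$. Let $n$, $\sigma$, a common tolerance $\varepsilon$, and $\delta\in(0,1)$ be given. There is an online algorithm such that, for $n$ distinct adaptively chosen points, all errors are at most $\varepsilon$ with probability at least $1-\delta$. Its cost is at most*

$$C\big(k^2\log^3(2+k\sigma/\varepsilon)\,V+nW\big)\log(2nk/\delta),$$

*where $V$ belongs to the points actually requested.*

*Proof.* Let $L\ge1$ be the least integer with $\sigma2^{-L}\le t:=\varepsilon/(k(L+1))$. Fix $b$, and give $0$ depth zero. A new point receives the least depth $h\in\{1,\dots,L\}$ such that it is farther than $\sigma2^{-h}$ from all earlier points of depth at most $h$. If there is none, it receives depth $L+1$. Link it to an earlier point of smaller depth within distance $\sigma2^{1-h}$, which exists by minimality.

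Estimate the mean difference on the link within $t$, with conditional failure probability $\delta/(nk)$. The median-of-means estimator [13] does this with $C(1+\sigma^24^{1-h}/t^2)\log(2nk/\delta)$ fresh samples. Each report sums at most $k(L+1)$ links, so a union bound gives the accuracy claim.

By Lemma A.1, at most $4^{h+1}\Gamma(d_b)/\sigma^2$ points have depth $h\le L$. At depth $L+1$ we have $\sigma^24^{1-h}\le t^2$. Sum the costs and use Corollary 3.5. ∎

## 5. Conclusions

Under metric variance bounds, and when the surrogates together cost no more than the high-fidelity model, the minimax cost of $n$ expectations is of order $V+nw_1$. For fixed sequences revealed one request at a time, the optimal worst-case overhead is of order $\log n$.

The results take the variance bounds as given and describe the worst case that these bounds allow. Further knowledge, such as smoothness in the random input, may lower the cost. We have not optimized constants or run numerical experiments. We leave open the optimal online overhead when all tolerances are equal, and when the requests depend on the reports.

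## Appendix A. Auxiliary lemmas

Fix a metric $d$ on $\{0,\dots,n\}$, and let $B(i,r)$ be the open ball. Sums over $r$ or $\rho$ run over integer powers of two.

**Lemma A.1.** *If $N$ points have mutual distances at least $2r$ and distances at least $r$ from $0$, then $\Gamma(d)\ge Nr^2$.*

*Proof.* Choose $h$ uniformly among these points, and set $X(i)=\sqrt N(r-d(i,h))_+$. Then $X(0)=0$ and $\max_iX(i)^2=Nr^2$. If $i$ and $j$ lie in different balls $B(h,r)$ and $B(h',r)$, then

$$\mathbb E(X(i)-X(j))^2\le\big(2r-d(i,h)-d(j,h')\big)^2\le d(i,j)^2 .$$

Otherwise at most one center contributes, and the triangle inequality gives the same bound. ∎

**Lemma A.2.** *Consider an allocation with resistances $R(i)$. For $j\ge1$, let $\nu_j$ be at least the number of samples on pairs containing $j$. Put $\nu_0=\infty$. Then*

$$H(i):=\sum_r\frac{r^2}{\nu(B(i,r))}\le4R(i).$$

*Proof.* Only radii $r\le d(i,0)$ contribute. For these, put $c_r=r/\nu(B(i,r))$, and define

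$$u(j)=\sum_rc_r\min\{(r-d(i,j))_+,\,r/2\}.$$

Then $u(0)=0$ and $u(i)=H(i)/2$. As a function of the distance from $i$, $u$ has slope $-c_r$ on $(r/2,r)$. Hence

$$\frac{(u(j)-u(j'))^2}{d(j,j')^2}\le\sum_rc_r^2\,\mathbf 1\big[\{j,j'\}\cap B(i,r)\ne\emptyset\big].$$

Summing against the allocation gives $u^TJu\le H(i)$. Now use $u(i)^2\le R(i)\,u^TJu$. ∎

**Lemma A.3.** *Consider an allocation with $P$ samples in total and resistances $R(i)$. Let $\mu_1,\dots,\mu_n>0$, and put $M_i(t)=\sum_{1\le j\le i,\ d(i,j)<t}\mu_j$. For every $I\subseteq\{1,\dots,n\}$,*

$$\sum_{i\in I}\mu_i\int_0^{d(i,0)}\frac{dt}{\sqrt{M_i(t)}}\le C\Big(P\log(2n)\sum_{i\in I}\mu_iR(i)\Big)^{1/2}.$$

*Proof.* For $j\ge1$, let $\nu_j$ be $2P/n$ plus the number of samples on pairs containing $j$. These masses total at most $4P$. Put $\nu_0=\infty$, and define

$$K_r(i)=\sum_{\rho\ge r}\frac{r\rho}{\nu(B(i,\rho))}.$$

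Lemma A.2 gives

$$\sum_rK_r(i)=2H(i)\le8R(i). \tag{A.1}$$

*Step 1: clusters.* For each $r$, partition $\{i\in I:d(i,0)>8r\}$ as follows. Choose an unassigned point $h$ that minimizes $K_r$. Form a cluster $S$ from all unassigned points at distance less than $4r$ from $h$, and repeat. Write $h_S$ for the center. The balls $B(h_S,2r)$ of one scale are disjoint.

Clusters have diameter less than $8r$. For $i\in S$ and $t\in[8r,16r)$, we therefore have $M_i(t)\ge\mu(S\cap\{1,\dots,i\})$. Also,

$$\sum_{i\in S}\frac{\mu_i}{\sqrt{\mu(S\cap\{1,\dots,i\})}}\le2\sqrt{\mu(S)}.$$

The left side of the lemma is thus at most $16\sum_r\sum_Sr\sqrt{\mu(S)}$. By Cauchy–Schwarz, the choice of centers, and (A.1), this is at most

$$16\Big(\sum_r\sum_S\frac{r^2}{K_r(h_S)}\Big)^{1/2}\Big(8\sum_{i\in I}\mu_iR(i)\Big)^{1/2}. \tag{A.2}$$

*Step 2: few radii matter for each point.* Call $\rho$ a *jump* of $j\ge1$ if

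$$\lfloor\log_2\nu(B(j,\rho))\rfloor>\lfloor\log_2\nu(B(j,\rho/2))\rfloor,$$

where the left side may be infinite. Finite ball masses lie in $[2P/n,4P]$, so $j$ has at most $\log_2(8n)$ jumps. Put $\gamma_r(j)=r/\rho$, where $\rho$ is the first jump above $r$, and $\gamma_r(j)=0$ if there is none. Then

$$\sum_r\gamma_r(j)\le\log_2(8n). \tag{A.3}$$

If $\nu(B(j,r))$ is finite and $\nu(B(j,\rho))\ge2\nu(B(j,r))$, there is a jump in $(r,\rho]$. In that case $\gamma_r(j)\ge r/\rho$.

*Step 3: a bound for each center.* We claim that every center $h$ of scale $r$ satisfies

$$\frac{r^2}{K_r(h)}\le16\sum_{j\in B(h,2r)}\nu_j\gamma_r(j). \tag{A.4}$$

Write $v(\rho)=\nu(B(h,\rho))$, and note that $v(8r)$ is finite. The left side of (A.4) is at most $(r/\rho)v(\rho)$ for every power of two $\rho\ge r$.

Suppose first that $v(4r)\ge2v(2r)$. For $j\in B(h,r)$, we have $B(j,r)\subseteq B(h,2r)$ and $B(h,4r)\subseteq B(j,8r)$. Hence $\gamma_r(j)\ge1/8$, and the choice $\rho=r$ proves (A.4).

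Otherwise, let $r^*\ge8r$ be the least power of two with $v(r^*)\ge2v(4r)$. It exists because $\nu_0=\infty$. For $j\in B(h,2r)$, we have $B(j,r)\subseteq B(h,4r)$ and $B(h,r^*)\subseteq B(j,2r^*)$. Hence $\gamma_r(j)\ge r/(2r^*)$. Since $v(r^*/2)<2v(4r)<4v(2r)$, the choice $\rho=r^*/2$ proves (A.4).

Finally, sum (A.4) over the disjoint balls of each scale, and then over scales using (A.3). This gives

$$\sum_r\sum_S\frac{r^2}{K_r(h_S)}\le64P\log_2(8n).$$

Inserting this bound into (A.2) proves the lemma. ∎
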